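# Approximating Structured and Simultaneous Lyapunov Problems with Few Matrix Multiplications

Claude

*Autonomous unpublished manuscript*

## Abstract

A simultaneous quadratic Lyapunov function for $L$ matrices of size $n$ has about $n^2/2$ unknown coefficients. The known operation counts of interior point and cutting-plane methods for finding one are at least $n^4$, and those of the usual first order methods are polynomial in its condition number. It is shown that both costs can be avoided if a relative error $\delta$ is allowed.

Suppose the structure contains $I$ and is closed under squaring, as block diagonal structures with full, scalar or repeated blocks are. If a structured Lyapunov function of condition number $\kappa$ certifies a contraction factor $\gamma$, a deterministic algorithm finds one certifying $(1+\delta)\gamma$ in $\tilde O(Ln^\omega\delta^{-1}\log^2\kappa)$ exact arithmetic operations. A similar bound holds for scaled $H_\infty$ norms, with polylogarithmic dependence on the stiffness of the plant.

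As a consequence, the quadratic stability radius of an interval matrix with a stable center and positive widths can be approximated within a factor $(1+\delta)\pi/2$ in $\tilde O(n^\omega/\delta)$ operations. The hidden factors here also include logarithms of the range of the widths and of the center's distance to instability.

## 1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\oplus$ for block diagonal sums. Inequalities between Hermitian matrices refer to the semidefinite order. For $P>0$ we put

$$\operatorname{cond}P=\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)},\qquad \|A\|_P=\|P^{1/2}AP^{-1/2}\|.$$

Thus $\|A\|_P\le\gamma$ means $A^*PA\le\gamma^2P$. For a stable transfer matrix, $\|H\|_\infty=\sup_{\Re s>0}\|H(s)\|$.

Costs are counted in exact real arithmetic. Scalar square roots, logarithms and exponentials count as single operations. We fix any $\omega>2$ such that $n\times n$ matrices can be multiplied, and hence inverted, in $O(n^\omega)$ operations. The reader may take $\omega=3$. The symbol $\tilde O$ hides powers of the logarithms of the dimensions, the number of matrices, the inverse accuracy and $\log\kappa$. Any other hidden logarithms will be named.

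**Definition 1** *A* closed structure *is a subspace $\mathbf S$ of the real symmetric $n\times n$ matrices which contains $I$, and contains $X^2$ whenever it contains $X$.*

In other words, $\mathbf S$ is a Jordan algebra. Let $\Pi$ be the orthogonal projection of the Hermitian matrices onto $\mathbf S$. We assume that $\Pi$ can be applied in $O(n^\omega)$ operations. Block diagonal structures with full, scalar or repeated blocks are closed, and for them $O(n^2)$ operations suffice.

We use four elementary facts.

- By polarization, $X\circ Y=XY+YX$ lies in $\mathbf S$ when $X,Y$ do. Hence every real function of $X\in\mathbf S$ lies in $\mathbf S$.
- Since $2XYX=X\circ(X\circ Y)-X^2\circ Y$, congruence by an invertible element of $\mathbf S$ maps $\mathbf S$ onto itself.
- The space $\mathbf S+i\mathbf S$ is closed under adjoints and powers, and hence under inverses.
- If $Z\ge0$ then $\Pi Z\ge0$. Indeed, if $X\ge0$ is the negative part of $\Pi Z$, then $-\operatorname{Tr}X^2=\operatorname{Tr}X\,\Pi Z=\operatorname{Tr}XZ\ge0$.

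A *basic operation* is a linear combination, product, inverse or trace in the complex algebra generated by $\mathbf S$. It costs $O(n^\omega)$, or $O(n)$ if $\mathbf S$ is diagonal.

## 2 Lyapunov functions of bounded condition number

Boyd and Yang [BY89] reduced scaled passivity, scaled nonexpansivity, and the quadratic test for absolute stability to one question. Given matrices $A_j$, is there a $P>0$ of a prescribed structure with $A_j^TP+PA_j\le0$ for all $j$? The symmetric matrices in each of their structures form a closed structure.

They observed that the question is convex, and compared three algorithms for its strict form. The cutting-plane method gave definite answers, but its iterations were too costly for very large systems. The subgradient and saddle point methods had cheap iterations, but were slow and provided no stopping rule.

We ask whether a structured Lyapunov function can be *found* at roughly the cost of *checking* one, which is a few matrix multiplications for each $A_j$. It is convenient to begin in discrete time.

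**Definition 2** *A matrix $P\in\mathbf S$ is a $(\gamma,\kappa)$*-certificate *for $A_1,\dots,A_L\in\mathbb C^{n\times n}$ if $P>0$, $\operatorname{cond}P\le\kappa$, and $\|A_j\|_P\le\gamma$ for all $j$.*

The numerical tests of [BY89] also bound the condition number. Such a bound is automatic if the certificate is to survive errors in the data. If $\|A+E\|_P\le\gamma$ whenever $\|E\|\le\eta$, then $\|E\|_P\le\gamma$ for these $E$, and so $\operatorname{cond}P\le(\gamma/\eta)^2$. For such a certificate, $\log\kappa$ is at most proportional to the number of reliable digits in the data.

Our main result is theorem 4.3. For any closed structure, in

$$\tilde O\!\left(Ln^\omega\,\delta^{-1}\log^2\kappa\right)$$

operations we either find a $((1+\delta)\gamma,(1+\delta)\kappa)$-certificate or establish that there is no $(\gamma,\kappa)$-certificate. The dimension $r$ of $\mathbf S$, which may be $n(n+1)/2$, does not appear. For fixed $\delta$ and $\kappa$ polynomial in $n$, this is the cost of checking, up to logarithms.

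Earlier methods are of three kinds.

*Cutting-plane and interior point methods* depend logarithmically on both the condition number and the accuracy. Vandenberghe and Boyd [VB95] exploit the Lyapunov structure to obtain a worst case bound of order $L^{1.5}n^{5.5}$. General solvers reach about $r^\omega$, that is $n^{2\omega}$, at best [HJSTZ22]; see [SZ26] for recent progress on general programs. We know of no bound of this kind below $r^2$. For scaled $H_\infty$ problems one can eliminate the state space Lyapunov matrix [KMJ04], but the cutting-plane bound on the number of norm computations still grows with the number of scalings.

*First order methods* [Nem04, LT04, CDST19, BDGV26] have cheap iterations. Their bounds are polynomial in $1/\epsilon$, where, for $\|A_j\|\le1$, $\epsilon$ is the margin in

$$\epsilon I\le P\le I,\qquad A_j^TP+PA_j\le-\epsilon I. \tag{1}$$

Since $1/\epsilon\ge\operatorname{cond}P$, these bounds are polynomial in the condition number.

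*Geometric methods* use the fact that $\log\|A\|_P$ is convex along geodesics of the positive definite cone. See Sezginer and Overton [SO90] for commuting scalings, and Kawan, Hafstein and Giesl [KHG21] for a Riemannian subgradient method. The general bounds for such methods [ZS16] involve the squared Riemannian distance to a solution, which can be of order $n\log^2\kappa$. Gaubert and Stott [GS17] give a fast fixed point iteration, which need not reach the optimal quadratic certificate.

Our proof builds on two known ideas. One is to optimize repeatedly over a ball of constant radius and then move the center, as in matrix and operator scaling [CMTV17, AGLOW18]. The other is Sherman's area convexity [She17], in which the dual variable supplies the weights in the primal regularizer. Jambulapati and Tian [JT23] extended it to a matrix dual variable. Here the primal variable is a matrix too, and it need not commute with the weights. We handle this with a polar decomposition.

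In §3 we solve the problem restricted to $I\le P\le3I$. In §4 we remove the restriction by changes of coordinates, and treat continuous time. In §5 we apply the algorithm to a frequency response, without listing its values. In §6 we treat interval matrices, and §7 gives an example.

## 3 The well conditioned problem

Throughout this section $M_1,\dots,M_L\in\mathbb C^{n\times n}$ satisfy $\|M_j\|\le1$, and $N=Ln$. For $X\in\mathbf S$ define

$$\mathcal L(X)=\bigoplus_j\tfrac12(M_j^*XM_j-X),\qquad \mathcal A(X)=\bigoplus_j\tfrac12(M_j^*XM_j+X).$$

We wish to approximate

$$\phi^*=\min\{\lambda_{\max}(\mathcal L(P))\mid P\in\mathbf S,\ I\le P\le3I\}. \tag{2}$$

Neither map increases the norm. For Hermitian $B$ we have $(B\pm X)^2\le2B^2+2X^2$, and also $(M_j^*XM_j)^2\le M_j^*X^2M_j$. Therefore

$$\mathcal L(X)^2\le\mathcal A(X^2),\qquad \mathcal A(X)^2\le\mathcal A(X^2). \tag{3}$$

The algorithm uses the $M_j$ in only one way. Let $e_p(x)=\sum_{l\le p}x^l/l!$.

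**Definition 3** *Let $p$ be even, and let $P_1,P_2\in\mathbf S$ satisfy $P_1\ge M_j^*P_2M_j$ for all $j$. An* evaluation *of degree $p$ computes*

$$\Pi\sum_jR_j\quad\text{and}\quad\Pi\sum_jM_jR_jM_j^*,\qquad\text{where }R_j=e_p(P_1-M_j^*P_2M_j)^{-1}.$$

For an explicit list of matrices, an evaluation costs $O(pLn^\omega)$.

### 3.1 Two inequalities

A *density* is a Hermitian $Z=\bigoplus_jZ_j\ge0$ of size $N$ with trace one. Let

$$\mathcal U=\{Y+iX\mid X,Y\in\mathbf S,\ \|Y+iX\|\le1\}.$$

Members of $\mathcal U$ have $\|X\|,\|Y\|\le1$, and every $X\in\mathbf S$ with $\|X\|\le1$ occurs.

**Lemma 3.1** *Let $Z,Z'$ be densities and $a=\|Z'^{1/2}-Z^{1/2}\|_F$. For Hermitian $B$,*

$$|\operatorname{Tr}(Z'-Z)B|\le2a\|BZ^{1/2}\|_F+a^2\|B\|. \tag{4}$$

*If $Z>0$, then $\operatorname{Tr}Z'(\log Z'-\log Z)\ge a^2$.*

**Proof**

With $\Delta=Z'^{1/2}-Z^{1/2}$ we have $Z'-Z=\Delta Z^{1/2}+Z^{1/2}\Delta+\Delta^2$, which gives (4).

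The second statement is well known. Apply $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ to each pair of eigenvalues of $Z'$ and $Z$. Then sum, using the squared moduli of the inner products of the eigenvectors as weights. ■

**Lemma 3.2** *Let $W,G\in\mathbf S$ satisfy $W\ge I/n$ and $\|W+iG\|<2^J/n$, where $J$ is an integer. The unitary polar factor $U=Y+iX$ of $W+iG$ lies in $\mathcal U$. For every $U'=Y'+iX'\in\mathcal U$,*

$$\operatorname{Tr}W(Y-Y')+\operatorname{Tr}G(X-X')\ \ge\ \frac1{4J}\operatorname{Tr}W\big((Y-Y')^2+(X-X')^2\big). \tag{5}$$

**Proof**

Write $\Omega=W+iG=U|\Omega|$. Since $\Re\,x^*\Omega x=x^*Wx$, the singular values of $\Omega$ lie in $[1/n,2^J/n)$.

Newton's iteration $\Omega\mapsto(\Omega+\Omega^{-*})/2$ preserves the singular vectors and replaces each singular value $s$ by $(s+1/s)/2$. It therefore converges to $U$. It stays in $\mathbf S+i\mathbf S$, so $U\in\mathcal U$.

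We claim that

$$W\le2J\,|\Omega|. \tag{6}$$

Write $x=x_1+\dots+x_J$, where $x_l$ lies in the spectral subspace of $|\Omega|$ for $[2^{l-1}/n,2^l/n)$. Then

$$x_l^*Wx_l\le\|x_l\|\,\|\Omega x_l\|\le2\,x_l^*|\Omega|x_l .$$

Since $W\ge0$, we have $x^*Wx\le J\sum_lx_l^*Wx_l$, and (6) follows.

The left side of (5) equals $\Re\operatorname{Tr}\Omega^*(U-U')$. Using $U'^*U'\le I$,

$$\Re\operatorname{Tr}\Omega^*(U-U')=\tfrac12\operatorname{Tr}|\Omega|(2I-U^*U'-U'^*U)\ge\tfrac12\operatorname{Tr}|\Omega|(U-U')^*(U-U').$$

Now apply (6). The imaginary part of $(U-U')^*(U-U')$ is antisymmetric, so it contributes nothing to the trace against $W$. This gives (5). ■

### 3.2 The regularized subproblem

Let $\mathcal L^\dagger$ and $\mathcal A^\dagger$ be the adjoints of $\mathcal L$ and $\mathcal A$, with values in $\mathbf S$. For a density $Z$, positivity of $\Pi$ gives $\pm\mathcal L^\dagger Z\le\mathcal A^\dagger Z$, and $\operatorname{Tr}\mathcal A^\dagger Z\le1$. Put

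$$W(Z)=\mathcal A^\dagger Z+I/n.$$

Then $W(Z)\ge I/n$, $\operatorname{Tr}W(Z)\le2$ and $\|\mathcal L^\dagger Z\|\le1$.

A *point* is a pair $w=(Z,U)$, with $Z$ a density and $U=Y+iX\in\mathcal U$. Fix an integer $J$. We call $\theta=(Q,G)$ *admissible* if $Q$ is block diagonal Hermitian, $G\in\mathbf S$, and $n(2+\|G\|)<2^J$. Define

$$\langle\theta,w\rangle=\operatorname{Tr}QZ+\operatorname{Tr}GX,$$

$$\Psi_\theta(w)=\langle\theta,w\rangle-40J\operatorname{Tr}Z\log Z+\operatorname{Tr}W(Z)Y .$$

For fixed $Z$, lemma 3.2 shows that $\Psi_\theta$ is maximized by the polar factor of $W(Z)+iG$. For fixed $U$, it is maximized by

$$Z=e^B/\operatorname{Tr}e^B,\qquad B=(Q+\mathcal A(Y))/(40J). \tag{7}$$

We call these the *best responses*.

For two points $w,w'$ put

$$a^2=\|Z'^{1/2}-Z^{1/2}\|_F^2,\qquad b^2=\operatorname{Tr}W(Z)\big((Y'-Y)^2+(X'-X)^2\big),$$

and $q(w,w')=a^2+b^2$. The weight in $b$ is taken at the first point.

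**Lemma 3.3** *Let $\theta$ be admissible, and let $w=(Z,U)$ maximize $\Psi_\theta$.*

*(a) For every point $w'$, $\ \Psi_\theta(w')\le\Psi_\theta(w)-q(w,w')/(8J)$.*

*(b) Let $Z'$ be any density, $U'$ the best response to $Z'$, and $Z''$ the best response to $U'$. With $a,b$ formed from $w$ and $(Z',U')$, we have $b\le9Ja$ and $\|Z''^{1/2}-Z^{1/2}\|_F\le a/2$.*

**Proof**

Each of $Z,U$ is the best response to the other. By (7), replacing $Z$ by $Z'$ lowers $\Psi_\theta$ by $40J\operatorname{Tr}Z'(\log Z'-\log Z)$. So lemmas 3.1 and 3.2 give

$$\Psi_\theta(Z,U)-\Psi_\theta(Z',U)\ge40Ja^2,\qquad \Psi_\theta(Z,U)-\Psi_\theta(Z,U')\ge\frac{b^2}{4J}. \tag{8}$$

By (3) and (4), the mixed difference satisfies

$$\begin{aligned}&\Psi_\theta(Z',U')-\Psi_\theta(Z',U)-\Psi_\theta(Z,U')+\Psi_\theta(Z,U)\\&\qquad=\operatorname{Tr}(Z'-Z)\mathcal A(Y'-Y)\le2ab+2a^2 .\end{aligned} \tag{9}$$

Part (a) follows from (8), (9) and $2ab\le8Ja^2+b^2/(8J)$.

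In part (b) we have $\Psi_\theta(Z',U')\ge\Psi_\theta(Z',U)$. Then (8) and (9) give $b^2/(4J)\le2ab+2a^2$, whence $b\le9Ja$.

Next apply (8) and (9) to $(Z'',U')$, using $\Psi_\theta(Z'',U')\ge\Psi_\theta(Z,U')$. With $a''=\|Z''^{1/2}-Z^{1/2}\|_F$ we obtain $40Ja''^2\le2a''b+2a''^2$. Hence $a''\le b/(19J)\le a/2$. ■

### 3.3 The saddle point iteration

**Theorem 3.4** *Let $0<\epsilon<1$. With $\tilde O(1/\epsilon)$ basic operations and evaluations of degree $\tilde O(1)$, one can compute $\bar P\in\mathbf S$ with $I\le\bar P\le3I$, and a number $\hat\phi$, such that*

$$\lambda_{\max}(\mathcal L(\bar P))-\epsilon\ \le\ \hat\phi\ \le\ \phi^*+\epsilon. \tag{10}$$

**Proof**

We use Nesterov's dual extrapolation [Nes07]. Put

$$F(w)=\big(\mathcal L(2I+X),\,-\mathcal L^\dagger Z\big),\qquad \tau=\frac1{40J},\qquad T=\left\lceil\frac{2(40J\log N+4)}{\tau\epsilon}\right\rceil .$$

Start from $\theta_0=0$. Let $u_t$ maximize $\Psi_{\theta_t}$, let $v_t$ maximize $\Psi_{\theta_t+\tau F(u_t)}$, and set

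$$\theta_{t+1}=\theta_t+\tau F(v_t).$$

During $T$ steps, every $G$ that occurs has norm at most $T$. All the parameters are therefore admissible if $J=\lceil c\log(2N/\epsilon)\rceil$, with $c$ a sufficiently large absolute constant.

*The exact iteration.* Let $u,v,w$ be any three points. Form $a_1,b_1$ from $(u,v)$, and $a_2,b_2$ from $(v,w)$. Then

$$\langle F(v)-F(u),w-v\rangle=\operatorname{Tr}(Z_w-Z_v)\mathcal L(X_v-X_u)+\operatorname{Tr}(Z_u-Z_v)\mathcal L(X_w-X_v).$$

By (3) and the triangle inequality,

$$\|\mathcal L(X_v-X_u)Z_v^{1/2}\|_F\le b_1+2a_1,\qquad \|\mathcal L(X_w-X_v)Z_v^{1/2}\|_F\le b_2.$$

Applying (4) at $Z_v$ to both terms gives

$$\begin{aligned}\langle F(v)-F(u),w-v\rangle&\le2a_2(b_1+2a_1)+2a_2^2+2a_1b_2+2a_1^2\\&\le5\,q(u,v)+5\,q(v,w).\end{aligned} \tag{11}$$

Let $f(\theta)=\max\Psi_\theta$. Apply lemma 3.3(a) first at $v_t$ and then at $u_t$:

$$\begin{aligned}f(\theta_{t+1})&=\Psi_{\theta_t+\tau F(u_t)}(u_{t+1})+\tau\langle F(v_t)-F(u_t),u_{t+1}\rangle\\&\le f(\theta_t)+\tau\langle F(v_t),v_t\rangle+\tau\langle F(v_t)-F(u_t),u_{t+1}-v_t\rangle\\&\qquad-\frac{q(u_t,v_t)+q(v_t,u_{t+1})}{8J}.\end{aligned}$$

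By (11), the last two terms have a nonpositive sum. Now sum over $0\le t<T$ and use $f(\theta_T)\ge\Psi_{\theta_T}(w)$. Since $\Psi_0$ varies by at most $40J\log N+4$, every point $w$ satisfies

$$\frac1T\sum_t\langle F(v_t),w-v_t\rangle\le\frac\epsilon2 .$$

Let $\bar Z$ and $\bar X$ be the averages of the corresponding components of the $v_t$, and let $\bar P=2I+\bar X$. The left side above equals $\operatorname{Tr}Z\mathcal L(\bar P)-\operatorname{Tr}\bar Z\mathcal L(2I+X)$. Therefore

$$\lambda_{\max}(\mathcal L(\bar P))-\min_{P\in\mathbf S,\ I\le P\le3I}\operatorname{Tr}\bar Z\mathcal L(P)\le\frac\epsilon2. \tag{12}$$

Both $\phi^*$ and $\hat\phi=\operatorname{Tr}\bar P\,\mathcal L^\dagger\bar Z$ lie between the two quantities on the left of (12). This gives (10) with $\epsilon/2$ in place of $\epsilon$.

*Inexact maximizers.* Suppose that, for each maximizer, $X$ and $\mathcal L^\dagger Z$ are computed as elements of $\mathbf S$ with error at most $\xi$ in the trace norm. Let $u_t,v_t$ still denote the exact maximizers for the parameters actually used.

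The argument above then acquires an error $O(\tau\xi)$ in each step, and so an error $O(\xi)$ in (12). Multiplying the computed $\bar X$ by $1-\xi$ restores $\|\bar X\|\le1$. It therefore suffices to take $\xi$ to be a small constant multiple of $\epsilon$.

By lemma 3.3(b), inequality (4), and the bound $\|X'-X\|_F\le\sqrt n\,b$, this accuracy is reached after $O(J)$ alternating best responses.

Each best response is a Lipschitz function of its data, with constant polynomial in $N$. For (7) this follows by differentiation. For the polar factor it holds because the singular values stay above $1/(2n)$; see [Hig08, ch. 8]. Hence it suffices to compute each response with error $2^{-c'J^2}$, for a suitable absolute constant $c'$.

*Computing the responses.* For the polar factor, $O(J)$ steps of Newton's iteration give this accuracy.

In (7) we need only $\mathcal A^\dagger Z$ and $\mathcal L^\dagger Z$. The matrix $Q$ is always of the form $\mathcal L(P)$ with a known $P\in\mathbf S$. So for any real $\nu$, the blocks of $\nu I-B$ have the form $P_1-M_j^*P_2M_j$ with $P_1,P_2\in\mathbf S$.

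We take $B=0$ in the first response. Successive matrices $B$ differ by at most one in norm. The preceding response therefore supplies a $\nu$ with $0\le\nu-\log\operatorname{Tr}e^B\le4$. In particular $\nu I-B\ge0$.

Cody, Meinardus and Varga [CMV69] proved that

$$0\le 1/e_p(x)-e^{-x}\le2^{-p}\qquad(x\ge0).$$

Thus one evaluation of degree $O(J^2)$ gives $\operatorname{Tr}e^{B-\nu I}$, $\mathcal A^\dagger Z$ and $\mathcal L^\dagger Z$ to the required accuracy.

There are $O(TJ)=\tilde O(1/\epsilon)$ responses in all. ■

## 4 Changes of coordinates

A solution of (2) defines new coordinates, in which we can solve (2) again. The next lemma shows that this process cannot stall. It is the known geodesic convexity mentioned in §2.

**Lemma 4.1** *If $P>0$ and $0\le s\le1$, then $\|M\|_{P^s}\le\|M\|^{1-s}\|M\|_P^s$.*

**Proof**

The function $P^{z/2}MP^{-z/2}$ is analytic in $z$, and its norm depends only on $\Re z$. Apply the three lines theorem. ■

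The bound on the condition number can itself be written as a Lyapunov constraint. Let $\hat{\mathbf S}=\mathbf S\oplus\mathbb RI_n$. Put $\hat A_j=A_j\oplus0$ for $j\le L$, and

$$\hat A_{L+1}=\kappa^{-1/4}\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad \hat A_{L+2}=\hat A_{L+1}^T .$$

For $\hat P=P\oplus tI$, the squared $\hat P$-norms of the last two matrices are

$$\kappa^{-1/2}\lambda_{\max}(P)/t\qquad\text{and}\qquad\kappa^{-1/2}t/\lambda_{\min}(P).$$

It follows that, for $\sigma\ge0$,

$$\max_j\|\hat A_j\|_{\hat P}\le e^\sigma\quad\Longrightarrow\quad\operatorname{cond}\hat P\le\kappa e^{4\sigma}. \tag{13}$$

Conversely, if $P$ is a $(1,\kappa)$-certificate, the choice $t^2=\lambda_{\max}(P)\lambda_{\min}(P)$ gives $\max_j\|\hat A_j\|_{\hat P}\le1$.

**Theorem 4.2** *Let $\mathbf S$ be closed, let $\kappa,\beta\ge2$ and $0<\delta\le1$, and suppose $\|A_j\|\le\beta$ for all $j$. There is a deterministic algorithm which either finds a $(1+\delta,(1+\delta)\kappa)$-certificate or correctly reports that no $(1,\kappa)$-certificate exists.*

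*It uses $\tilde O(\delta^{-1}\log^2(\kappa\beta))$ basic operations and evaluations of degree $\tilde O(1)$, where powers of $\log\log(\kappa\beta)$ are also hidden. Each evaluation is for a scalar multiple of a family $\{V\hat A_jV^{-1}\}$, with $V$ a product of elements of $\hat{\mathbf S}$.*

**Proof**

Let $\ell=\log(\kappa^2\beta^4)$. We maintain $V$ and $\sigma$ such that the matrices

$$M_j=e^{-\sigma}V\hat A_jV^{-1}$$

have norm at most one. Initially $V=I$ and $\sigma=\log\beta$. While $\sigma>\delta/8$, we perform the following phase.

1. Apply theorem 3.4 to the $M_j$, with $\epsilon=\sigma/(6\ell)$.
2. If $\hat\phi>-2\epsilon$, report that no certificate exists, and stop.
3. Otherwise compute $E\in\hat{\mathbf S}$ with $\|E^2-\bar P\|\le\epsilon/2$. Replace $V$ by $EV$, and $\sigma$ by $\sigma-\epsilon/8$.

In step 3, $O(\log(1/\epsilon))$ terms of the binomial series about $2I$ suffice.

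*The invariant is preserved.* In step 3, (10) gives $M_j^*\bar PM_j\le\bar P-2\epsilon I$. Since $E^2\le4I$,

$$M_j^*E^2M_j\le E^2-\epsilon I\le(1-\epsilon/4)E^2 .$$

Thus $\|EM_jE^{-1}\|\le e^{-\epsilon/8}$, as required.

*The report is correct.* Suppose a $(1,\kappa)$-certificate exists, and let $\hat P$ be its extension to $\hat{\mathbf S}$. Put

$$P_*=V^{-T}\hat PV^{-1}\in\hat{\mathbf S}.$$

Then $\|M_j\|_{P_*}\le e^{-\sigma}$. Applying (13) to $\hat P$ and to $V^TV$ shows that $\operatorname{cond}P_*\le e^\ell$. Rescale $P_*$ so that $I\le P_*\le e^\ell I$.

The matrix $P'=P_*^{1/\ell}$ lies in $\hat{\mathbf S}$ and satisfies $I\le P'\le3I$. By lemma 4.1, $\|M_j\|_{P'}\le e^{-\sigma/\ell}$. Since $\sigma\le\ell/4$,

$$\phi^*\le-\tfrac12\big(1-e^{-2\sigma/\ell}\big)\le-\frac\sigma{2\ell}=-3\epsilon .$$

By (10), $\hat\phi\le-2\epsilon$, so the algorithm does not stop in step 2.

*The output.* When $\sigma\le\delta/8$, return the first block of $V^TV\in\hat{\mathbf S}$. By the invariant and (13), it is an $(e^{\delta/8},e^{\delta/2}\kappa)$-certificate. Finally, $e^{\delta/2}\le1+\delta$.

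*The cost.* Each phase multiplies $\sigma$ by $1-1/(48\ell)$. The numbers $1/\epsilon=6\ell/\sigma$ therefore form a geometric progression whose last term is at most $48\ell/\delta$. Their sum is $O(\ell^2/\delta)$. ■

We can now state the main result.

**Theorem 4.3** *Let $\mathbf S$ be a closed structure, $A_1,\dots,A_L\in\mathbb C^{n\times n}$, $\gamma>0$, $\kappa\ge2$ and $0<\delta\le1$. In*

$$\tilde O\!\left(Ln^\omega\delta^{-1}\log^2\kappa\right)$$

*arithmetic operations, a deterministic algorithm either finds a $((1+\delta)\gamma,(1+\delta)\kappa)$-certificate or correctly reports that no $(\gamma,\kappa)$-certificate exists.*

**Proof**

Divide the matrices by $\gamma$. If a certificate exists then $\|A_j\|^2\le\kappa$ for all $j$. So we may report that there is none if some $\|A_j\|_F^2$ exceeds $n\kappa$. Otherwise apply theorem 4.2 with $\beta=2\sqrt{n\kappa}$. ■

**Corollary 4.4** *Let $\mathbf S$ be closed and the $A_j$ real, and let $h>0$, $0<\delta<1$ and $\kappa\ge2$ be given. Within the same operation count, one can either find $P\in\mathbf S$ with $P>0$ and $A_j^TP+PA_j<0$ for all $j$, or establish that no positive definite $P\in\mathbf S$ with $\operatorname{cond}P\le\kappa$ satisfies*

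$$A_j^TP+PA_j\le-\delta\big(h^{-1}P+hA_j^TPA_j\big),\qquad j=1,\dots,L. \tag{14}$$

**Proof**

If some $I-hA_j$ is singular, (14) is impossible. Otherwise form the Cayley transforms $C_j=(I+hA_j)(I-hA_j)^{-1}$.

Expanding $\|P^{1/2}(I\pm hA_j)x\|^2$ shows that (14) is equivalent to $\|C_j\|_P^2\le(1-\delta)/(1+\delta)$. This implies $\|C_j\|_P\le1/(1+\delta)$. The same expansion shows that $\|C_j\|_P<1$ is equivalent to $A_j^TP+PA_j<0$.

Apply theorem 4.3 to the $C_j$, with $\gamma=1/(1+\delta)$ and accuracy $\delta/2$. ■

**Remark**

The corollary applies to the strict forms of the scaled passivity, absolute stability and hybrid tests [BY89, theorems 3.3, 5.2, 6.1].

If (1) holds with $\|A_j\|\le1$, then (14) holds with $h=1$, $\delta=\epsilon/2$ and $\kappa=1/\epsilon$. So the cost is at most $\tilde O(Ln^\omega/\epsilon)$. It can be much smaller, because $\delta$, unlike $\epsilon$, does not depend on the coordinates. If $A_j^TP+PA_j\le-2\alpha P$ and $\|A_j\|_P\le1/h$, then (14) holds with $\delta=\alpha h$.

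## 5 Scaled nonexpansivity

The margin in (14) is small for a stiff or lightly damped system. For the scaled small gain test we can avoid paying a power of this margin. The number of evaluations in theorem 4.2 depends only polylogarithmically on $L$, so we may use a very fine frequency grid, provided we can sum over it quickly.

Let $H(s)=C(sI-A)^{-1}B+D$ be a real $k\times k$ transfer matrix with $n$ states. We assume that time is scaled so that the eigenvalues of $A$ satisfy

$$|\lambda|\le1,\qquad\Re\lambda\le-\alpha<0, \tag{15}$$

with $\alpha$ known. For $L\ge2$ let $z_j=e^{2\pi ij/L}$ and $s_j=(z_j-1)/(z_j+1)$. Each $s_j$ is imaginary or infinite.

**Lemma 5.1** *If a complex square matrix $K$ has no imaginary eigenvalue, then*

$$\frac1L\sum_{j=1}^L(s_jI-K)^{-1}=\big((I-K)^{L-1}+(I+K)^{L-1}\big)\big((I-K)^L-(I+K)^L\big)^{-1}, \tag{16}$$

*where a term with $s_j=\infty$ is zero.*

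**Proof**

First let $K$ be a scalar with negative real part. Put $x=1-K$ and $y=1+K$, so that $|y|<|x|$ and

$$(s_j-K)^{-1}=\frac{z_j+1}{z_jx-y}.$$

Expand in powers of $1/z_j$. Averaging retains the powers divisible by $L$, and gives $(x^{L-1}+y^{L-1})/(x^L-y^L)$.

This is an identity between rational functions whose denominators vanish only on the imaginary axis. It therefore holds for the matrix $K$. ■

By repeated squaring, a transfer matrix can thus be summed over the grid with $O(\log L)$ matrix products and one inverse.

**Theorem 5.2** *Assume (15). Let $\mathbf S$ be a closed structure of $k\times k$ matrices, $\gamma>0$, $\kappa\ge2$ and $0<\delta\le1$. A deterministic algorithm either finds a positive definite $P\in\mathbf S$ with*

$$\|P^{1/2}HP^{-1/2}\|_\infty\le(1+\delta)\gamma,$$

*or correctly reports that no such $P$ with $\operatorname{cond}P\le\kappa$ achieves the bound $\gamma$. It uses $\tilde O((n+k)^\omega\delta^{-1}\log^2\kappa)$ operations, where powers of $\log(2/\alpha)$ are also hidden.*

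**Proof**

*The grid.* We use the following Bernstein inequality [BE96]. Let $f$ be a polynomial of degree at most $n$ divided by $\prod_{l=1}^n(z-a_l)$, where $|a_l|<1$. Then on the unit circle

$$|f'(z)|\le\sum_l\frac{1-|a_l|^2}{|z-a_l|^2}\ \max_{|z|=1}|f| .$$

Apply it to $f(z)=y^*P^{1/2}H\big(\tfrac{z-1}{z+1}\big)P^{-1/2}x$, for unit vectors $x,y$. Here the $a_l$ are the numbers $(1+\lambda)/(1-\lambda)$, for eigenvalues $\lambda$ of $A$. By (15), $1-|a_l|^2\ge\alpha$, so the sum is at most $4n/\alpha$.

With $L=\lceil16\pi n/(\alpha\delta)\rceil$ it follows that, for every $P>0$,

$$(1-\delta/4)\|P^{1/2}HP^{-1/2}\|_\infty\le\max_j\|H(s_j)\|_P\le\|P^{1/2}HP^{-1/2}\|_\infty .$$

It therefore suffices to apply theorem 4.2 to $A_j=H(s_j)/\gamma$, with accuracy $\delta/2$.

*The initial bound.* On the imaginary axis $H(s)^*=H(-s)^T$, so lemma 5.1 computes $\sum_j\|A_j\|_F^2$. If this exceeds $Lk\kappa$, there is no certificate. Otherwise take $\beta=2\sqrt{Lk\kappa}$.

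*The evaluations.* The two extra matrices and the zero blocks are handled directly. What remains is a family $M(s_j)$, where $M$ is a real transfer matrix with state matrix $A$.

The identity $e_p-e_p'=x^p/p!$ shows that the roots $\zeta$ of $e_p$ are simple, and that none is real when $p$ is even. By partial fractions, $R_j$ is a linear combination, with coefficients $1/e_p'(\zeta)$, of the values at $s_j$ of

$$\big(P_1-\zeta I-M(-s)^TP_2M(s)\big)^{-1}. \tag{17}$$

The roots and coefficients depend only on $p$. It suffices to compute them beforehand to a polylogarithmic number of digits.

The matrix inside the parentheses in (17) has a realization of order $2n$ whose state matrix has no imaginary eigenvalue. On the imaginary axis and at infinity it is a Hermitian matrix minus $\zeta I$, and so is invertible. Its inverse therefore has a realization of the same kind, by the general identity

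$$\det(sI-A_0+B_0D_0^{-1}C_0)=\det(sI-A_0)\,\frac{\det\big(D_0+C_0(sI-A_0)^{-1}B_0\big)}{\det D_0}.$$

Multiplying by $M(s)$ and $M(-s)^T$ raises the order to $4n$. By lemma 5.1, both sums in definition 3 can be computed in $\tilde O((n+k)^\omega)$ operations. ■

## 6 Absolute stability of interval matrices

Consider the system

$$\dot x=(A+E(t))x,\qquad|E_{il}(t)|\le\rho\,d_{il},\quad i,l=1,\dots,n. \tag{18}$$

This is an absolute stability problem with $n^2$ sector bounded gains. Its *quadratic stability radius* $\rho_q$ is the supremum of those $\rho$ for which a single $P>0$ satisfies $(A+E)^TP+P(A+E)\le0$ for every allowed $E$. The exact test of [BY89, theorem 5.2] has $2^{n^2}$ inequalities.

Index the gains by pairs $(i,l)$. Let $B$ have columns $d_{il}e_i$, and let $C$ have rows $e_l^T$, where $e_i,e_l$ are coordinate vectors. Ben-Tal and Nemirovski [BN02] proved that, if $P$ works for all allowed $E$ at level $\pi\rho/2$, then there is a diagonal $\Lambda>0$ with

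$$A^TP+PA+\rho\,C^T\Lambda C+\rho\,PB\Lambda^{-1}B^TP\le0. \tag{19}$$

Conversely, (19) implies that $P$ works at level $\rho$. This determines $\rho_q$ within the factor $\pi/2$ by a semidefinite program with about $3n^2/2$ variables. We obtain essentially the same factor in nearly the time of one matrix multiplication.

**Theorem 6.1** *Let $\alpha,\eta>0$ and $0<\delta\le1$ be given. Suppose that $A$ is Hurwitz, that*

$$\|A\|\le1,\qquad\|(sI-A)^{-1}\|_\infty\le1/\alpha,$$

*and that $\eta\le d_{il}\le1$ for all $i,l$. A deterministic algorithm computes $\hat\rho$ with*

$$\hat\rho\le\rho_q\le(1+\delta)\frac\pi2\,\hat\rho$$

*in $\tilde O(n^\omega/\delta)$ operations. The hidden factor is polynomial in $\log(2n/(\alpha\eta\delta))$.*

**Proof**

Put $\Phi(s)=(sI-A)^{-1}$, and for diagonal $\Lambda>0$ let

$$g(\Lambda)=\|\Lambda^{1/2}C\Phi B\Lambda^{-1/2}\|_\infty,\qquad\gamma^*=\inf_\Lambda g(\Lambda).$$

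By the bounded real lemma, (19) implies $g(\Lambda)\le1/\rho$, and $g(\Lambda)<1/\rho$ implies (19) for some $P>0$. Hence

$$1/\gamma^*\le\rho_q\le\pi/(2\gamma^*). \tag{20}$$

The hypotheses imply (15), so theorem 5.2 applies. We must bound the condition number of $\Lambda$, and avoid working with full matrices of size $k=n^2$.

*The condition number.* The matrices $C^T\Lambda C$ and $B\Lambda^{-1}B^T$ are diagonal, with entries

$$u_l=\sum_i\lambda_{il},\qquad v_i=\sum_ld_{il}^2/\lambda_{il}.$$

Thus $u_lv_i\ge\eta^2$ for all $i,l$, and

$$g(\Lambda)=\|\operatorname{diag}(u)^{1/2}\,\Phi\,\operatorname{diag}(v)^{1/2}\|_\infty .$$

The singular values of $\Phi(1)$ are at least $1/2$. So each of its rows and columns contains an entry of modulus at least $1/(2\sqrt n)$. This, together with the choice $\Lambda=I$, gives

$$\eta/(2\sqrt n)\le\gamma^*\le g(I)\le n/\alpha. \tag{21}$$

Suppose $g(\Lambda)\le\gamma$. For each $l$ there is an $i'$ with $u_lv_{i'}\le4n\gamma^2$. For each $i$ there is an $l'$ with $u_{l'}v_i\le4n\gamma^2$. Therefore

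$$u_lv_i=\frac{(u_lv_{i'})(u_{l'}v_i)}{u_{l'}v_{i'}}\le\frac{(4n\gamma^2)^2}{\eta^2}\qquad\text{for all }i,l.$$

Since $\eta^2/v_i\le\lambda_{il}\le u_l$, we obtain $\operatorname{cond}\Lambda\le(4n\gamma^2/\eta^2)^2$.

Take $\kappa\ge2$ to be a constant multiple of this bound, and at least as large. A negative report from theorem 5.2 then proves $\gamma^*\ge\gamma$. Bisection on $\log\gamma$ over the range (21), with accuracy $\delta/3$, produces $\Lambda$ and $\hat\gamma$ with

$$g(\Lambda)\le\hat\gamma\le(1+\delta)\gamma^*.$$

By (20), $\hat\rho=1/\hat\gamma$ has the stated property.

*The cost.* The structure is diagonal. So a basic operation costs $O(n^2)$, and the two extra matrices contribute $\tilde O(n^2)$ to an evaluation. The bound on $g(I)$ in (21) supplies $\beta$.

In (17) we have $M=\tilde C\Phi\tilde B$, where $\tilde B,\tilde C$ are diagonal rescalings of $B,C$. Put

$$\Delta=P_1-\zeta I,\qquad\Gamma=\tilde B\Delta^{-1}\tilde B^T,\qquad\Xi(s)=\Phi(-s)^T\tilde C^TP_2\tilde C\,\Phi(s).$$

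The matrices $\Gamma$ and $\tilde C^TP_2\tilde C$ are diagonal of size $n$, and are formed in $O(n^2)$ operations. Let $R(s)$ denote (17). The Woodbury formula gives

$$R=\Delta^{-1}+\Delta^{-1}\tilde B^T\big[\Xi(I-\Gamma\Xi)^{-1}\big]\tilde B\Delta^{-1},$$

$$M(s)R(s)M(-s)^T=\tilde C\big[\Phi(s)(I-\Gamma\Xi(s))^{-1}\Gamma\,\Phi(-s)^T\big]\tilde C^T .$$

Here $I-\Gamma\Xi$ is invertible on the imaginary axis and at infinity, because $\Delta-\tilde B^T\Xi\tilde B$ is.

The bracketed functions are $n\times n$. As in §5, they have realizations of order $O(n)$ without imaginary eigenvalues. Lemma 5.1 sums them over the grid in $\tilde O(n^\omega)$ operations.

The projection $\Pi$ requires only the $n^2$ diagonal entries of the two displayed sums. Each is obtained from a single entry of a bracketed sum. An evaluation therefore costs $\tilde O(n^\omega)$, which completes the proof. ■

**Remark**

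The algorithm also returns $\Lambda$. For any $\rho<\hat\rho$, a Lyapunov matrix for (18) is then given by a single $n\times n$ Riccati equation, namely (19) with equality.

## 7 An example

The following family shows how far apart the margins in (1) and (14) can be. Let $K$ be the lower shift matrix of size $m+1$, and put

$$A_\pm=(-I\pm2K)\oplus(-I_{n-m-1}).$$

These matrices describe a chain of $m$ amplifiers whose common gain varies in $[-2,2]$. We take $\mathbf S$ to be all symmetric matrices, so the discussion is unaffected if an orthogonal change of coordinates makes $A_\pm$ dense.

The matrix $P=\operatorname{diag}(1,16^{-1},\dots,16^{-m})\oplus I$ transforms the first block into $-I\pm K/2$. So (14) holds with

$$h=2/3,\qquad\delta=1/3,\qquad\kappa=16^m.$$

On the other hand, at $t=m$ the $(m+1,1)$ entry of $e^{A_+t}$ is

$$e^{-m}(2m)^m/m!\ \ge\ 2^m/(e\sqrt m).$$

Every Lyapunov matrix therefore has condition number at least $4^m/(e^2m)$.

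Let $m=\lceil c\log_4n\rceil$, for a fixed $c$ as large as we please. Then $1/\epsilon$ in (1) is at least of order $n^c/\log n$, and the usual first order bounds are polynomials whose degree grows with $c$. The interior point bounds are at least $n^4$. Corollary 4.4 finds a simultaneous Lyapunov function in $\tilde O(n^\omega)$ operations, for every $c$.

## 8 Conclusion

For closed structures, at fixed relative accuracy and polynomially bounded condition number, finding a structured or simultaneous Lyapunov function costs the same as checking one, up to logarithmic factors. The same method treats scaled $H_\infty$ norms, with only polylogarithmic dependence on stiffness. It also approximates the quadratic stability radius of an interval matrix with positive widths within $(1+\delta)\pi/2$.

The results have three limitations. They count exact arithmetic operations, and we have not analyzed rounding errors, particularly in the use of (16). They are linear in $1/\delta$, so interior point methods remain preferable at very high accuracy. Finally, for a general list of continuous time matrices, the margin in (14) still reflects stiffness. We do not know whether that dependence can be made logarithmic.
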